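\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rej}{\mathrm{Rej}}

\begin{document}

\begin{center}
{\LARGE The position of the restabilized matching\\[1mm] when workers retire in random order}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small Abstract: In a many-to-one market whose firms satisfy substitutability and the law of aggregate demand, we let the workers retire one at a time in uniformly random order, and we restabilize after each retirement. Preferences are otherwise arbitrary. We count the achievable firms that a worker ranks below and above her restabilized job. The number below has a geometric tail. The number above, summed over workers and dates, obeys a cube-root bound, which carries an extra factor when firms are not responsive. For one-to-one markets with $n\ge2$ agents on each side, the worst-case expected totals over the first $K\le n$ dates are $\Theta(n^2\log(K+1))$ below and $\Theta(n^2K^{1/3})$ above. In particular, such a market has $O(n^{4/3})$ stable pairs on average over the whole process, and the exponent $4/3$ is best possible.}

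\medskip

{\small Keywords: Stable matchings, Restabilization, Random retirements, Size of the core.}

\medskip

{\small Subject Classification: C78, J63}

\section{Introduction}

This paper asks where, in the lattice of stable matchings, the restabilization process leaves a market that is losing workers. A firm is achievable for a worker if some stable matching assigns her to it. The achievable firms below her restabilized job measure the advantage that she has inherited from the earlier market. Those above it are the gains that stability would allow but the process does not deliver. If an adversary chooses who retires, either number can stay proportional to the size of the market for a long time. We let the adversary choose the preferences and the initial stable matching, and we let the workers retire in random order. The two numbers then follow different laws.

\medskip

Blum et al.\ (1997) show that vacancy chains return a one-to-one market to stability after workers retire or firms enter. Cantala (2004) does the same for many-to-one markets with his Set Offering Algorithm. For substitutable and $q$-separable preferences, Mill\'an (2022) proves that this algorithm gives each worker the better of her old job and her job in the new firm-optimal stable matching. Wu and Roth (2018) and Bonifacio et al.\ (2022a, 2022b) obtain related formulas on lattices of envy-free and quasi-stable matchings. These results identify the outcome, but they do not say how much of the lattice lies on either side of it.

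\medskip

Knuth et al.\ (1990), Immorlica and Mahdian (2005), Kojima and Pathak (2009), Ashlagi et al.\ (2017) and Gimbert et al.\ (2019) bound the number of achievable partners when some or all of the preferences are random. Azevedo and Leshno (2016) and Arnosti (2022) prove uniqueness results for very general preferences in models with a continuum of agents. Our markets are finite and their preferences are fixed. Only the order of departures is random.

\medskip

We assume substitutability and the law of aggregate demand, which covers Mill\'an's model. There are $m$ workers, one of whom retires at each date, and new firms may enter according to a fixed schedule. Our results are the following.

\begin{itemize}
\item At date $k$, the probability that a given worker is still present and has $j\ge1$ or more achievable firms below her job is at most $(1-k/m)^{j+1}$ (Theorem \ref{below}).

\item Let a responsive firm be mutually acceptable with $d$ workers, and count the achievable workers that it does not employ. The expected sum of this count over the first $K$ dates is at most $20(m^2dK)^{1/3}$. Its average over the whole process is therefore $O(d^{1/3})$, whatever the quota. For a firm that is not responsive and hires at most $q$ workers, the bound is multiplied by $O((q\log(d+2))^{2/3})$ (Theorem \ref{cube}).

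\item In one-to-one markets with $n\ge 2$ agents on each side, and for every $K\le n$, the largest expected total over all workers and the first $K$ dates has order $n^2\log(K+1)$ below the restabilized matching and $n^2K^{1/3}$ above it (Theorem \ref{tight}).
\end{itemize}

The cube-root bound concerns a sum over dates, and a single date can be exceptional. At date $0$, for instance, every pair may be achievable. The theorem limits how often a large core can return, and the matching construction shows that large local cores can be made to return that often.

\medskip

Section 2 sets out the model. Section 3 compares the stable matchings of two markets and defines the random process. Section 4 treats the achievable firms below the restabilized matching. Section 5 proves the cube-root bound, together with a version for the random entry of firms. Section 6 constructs markets that attain the bounds.

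\section{Preliminaries}

There is a set $\cF$ of $n$ \textit{firms} and a set $\cW$ of $m\ge1$ \textit{workers}. A worker $w$ has a strict preference $\succ_w$ over $\cF\cup\{\emptyset\}$, where $\emptyset$ stands for unemployment. A firm $f$ has a strict preference over the subsets of $\cW$, and $Ch_f(S)$ is its favorite subset of $S$. This choice function is \textit{consistent}: $Ch_f(S)\subseteq T\subseteq S$ implies $Ch_f(T)=Ch_f(S)$.

\begin{definition}
A firm $f$ satisfies \textbf{substitutability} if $Ch_f(S)\cap T\subseteq Ch_f(T)$ whenever $T\subseteq S$. It satisfies the \textbf{law of aggregate demand} (LAD) if $|Ch_f(T)|\le|Ch_f(S)|$ whenever $T\subseteq S$.
\end{definition}

Both properties are assumed for every firm, unless we say otherwise. A $q$-separable firm chooses as many acceptable workers as its quota allows, so it satisfies LAD. We call a firm \textit{responsive} if it has a ranking of its acceptable workers and a quota, and chooses the best available acceptable workers up to that quota. A market is \textit{one-to-one} if all its firms are responsive with quota one. We write
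\[
q_f=\max_S|Ch_f(S)|,\qquad D_f=\{w: f\succ_w\emptyset,\ Ch_f(\{w\})=\{w\}\},\qquad d_f=|D_f|.
\]

For a set $A$ with $Ch_f(A)=A$, let
\[
\Rej_f(A)=\{w\in\cW: w\notin Ch_f(A\cup\{w\})\}
\]
be the set of workers that $f$ would turn down while employing $A$. This set is taken in all of $\cW$, so it may include workers who have retired.

\begin{lemma}\label{rej}
Let $Ch_f(A)=A$ and $Ch_f(A')=A'$.
\begin{enumerate}
\item $Ch_f(A\cup S)=A$ if and only if $S\subseteq A\cup\Rej_f(A)$.
\item If $Ch_f(A\cup A')=A$, then $\Rej_f(A')\subseteq\Rej_f(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part 1, necessity follows from consistency. For sufficiency, substitutability gives $Ch_f(A\cup S)\subseteq A$, and consistency gives equality. For part 2, let $w\in\Rej_f(A')$. By substitutability and part 1, neither $w$ nor a member of $A'\setminus A$ is chosen from $A\cup A'\cup\{w\}$. By consistency, the choice from that set equals $Ch_f(A\cup\{w\})$, which therefore omits $w$.
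\end{proof}

A \textit{market} is a pair $M=(F,W)$ with $F\subseteq\cF$ and $W\subseteq\cW$. A \textit{matching} of $M$ is a map $\mu:W\to F\cup\{\emptyset\}$, and $\mu(f)$ denotes the set of workers sent to $f$.

\begin{definition}
A matching $\mu$ of $M=(F,W)$ is \textbf{stable} if, for all $w\in W$ and $f\in F$, we have $\mu(w)\succeq_w\emptyset$ and $Ch_f(\mu(f))=\mu(f)$, and $f\succ_w\mu(w)$ implies $w\in\Rej_f(\mu(f))$.
\end{definition}

The set $S(M)$ of stable matchings is nonempty (Kelso and Crawford, 1982; Roth, 1984). A pair $(w,f)$ is \textit{achievable} in $M$, or is a \textit{stable pair}, if $\mu(w)=f$ for some $\mu\in S(M)$. We write $\mu\succeq_{\cW}\lambda$ if $\mu(w)\succeq_w\lambda(w)$ for every worker of the market.

\section{Restabilization along a sequence of markets}

As in Blum et al.\ (1997), $M'=(F',W')$ \textit{leads to} $M=(F,W)$ if $F'\subseteq F$ and $W\subseteq W'$. Let $\mu'\in S(M')$ and $\mu\in S(M)$. The map $\mu'\vee\mu$ gives each $w\in W$ the better of $\mu'(w)$ and $\mu(w)$. The map $\mu'\wedge\mu$ gives each $w\in W$ the worse of the two, and gives each retired worker $w\in W'\setminus W$ her old assignment $\mu'(w)$.

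The first lemma is a two-market form of the lattice theorem of Alkan (2002) and Fleiner (2003), and its statement about $\vee$ corresponds to a theorem of Mill\'an (2022). We do not claim it as new. We give the usual counting proof because we need this exact form.

\begin{lemma}\label{two}
Let $M'$ lead to $M$, and let $\mu'\in S(M')$ and $\mu\in S(M)$. Then $\mu'\vee\mu\in S(M)$ and $\mu'\wedge\mu\in S(M')$. In particular, $\mu'\wedge\mu$ assigns nobody to a firm outside $F'$. For $f\in F'$, the set $(\mu'\wedge\mu)(f)$ equals $Ch_f(\mu'(f)\cup\mu(f))$ and has $|\mu'(f)|$ elements.
\end{lemma}

\begin{proof}
Put $\nu=\mu'\vee\mu$ and $\nu'=\mu'\wedge\mu$. For $f\in F'$ put $C_f=Ch_f(\mu'(f)\cup\mu(f))$, and let $w\in C_f$. If $w\notin\mu'(f)$, substitutability and the stability of $\mu'$ give $\mu'(w)\succ_wf=\mu(w)$. If $w\notin\mu(f)$, then either $w$ has retired or, in the same way, $\mu(w)\succ_wf=\mu'(w)$. Hence $C_f\subseteq\nu'(f)$. By LAD, $|C_f|\ge|\mu'(f)|$. A worker employed under $\nu'$ is employed under $\mu'$, so
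\[
\sum_{f\in F'}|\mu'(f)|\le\sum_{f\in F'}|C_f|\le\sum_{f\in F}|\nu'(f)|\le\sum_{f\in F'}|\mu'(f)| .
\]
Thus $\nu'(f)=C_f$ and $|C_f|=|\mu'(f)|$ for $f\in F'$, and $\nu'(f)=\emptyset$ for the other firms. By consistency and Lemma \ref{rej}, $\Rej_f(C_f)$ contains both $\Rej_f(\mu'(f))$ and $\Rej_f(\mu(f))$. A worker who prefers $f\in F'$ to $\nu'(w)$ belongs to one of these two sets. Hence $\nu'\in S(M')$.

For every $f\in F$ we have $|\nu(f)|+|\nu'(f)|=|\mu(f)|+|\mu'(f)|$, so $|\nu(f)|=|\mu(f)|$. Let $U_f=\{w\in W:f\succeq_w\nu(w)\}$. Stability and Lemma \ref{rej} give $Ch_f(\mu(f)\cup U_f)=\mu(f)$, and also $Ch_f(\mu'(f)\cup U_f)=\mu'(f)$ if $f\in F'$. By substitutability $\nu(f)\subseteq Ch_f(U_f)$, and by LAD $|Ch_f(U_f)|\le|\mu(f)|=|\nu(f)|$. So $Ch_f(U_f)=\nu(f)$ for every $f\in F$, which implies $\nu\in S(M)$.
\end{proof}

Taking $M'=M$, we recover that $S(M)$ is a lattice and that a firm employs the same number of workers in all stable matchings. We denote by $\mu_{\cF}^M$ the least element of $S(M)$ under $\succeq_{\cW}$, which is the firm-optimal stable matching, and by $\mu_{\cW}^M$ the greatest. The following consequences will be used in Section 5.

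\begin{corollary}\label{compare}
Let $M'=(F',W')$ lead to $M=(F,W)$.
\begin{enumerate}
\item $\mu_{\cF}^M(w)\succeq_w\mu_{\cF}^{M'}(w)$ and $\mu_{\cW}^M(w)\succeq_w\mu_{\cW}^{M'}(w)$ for all $w\in W$.
\item $\Rej_f(\mu_{\cF}^M(f))\subseteq\Rej_f(\mu_{\cF}^{M'}(f))$ for all $f\in F'$.
\item If $(w,f)$ is achievable in $M'$ and $w\notin W$, then $w\notin\Rej_f(\mu_{\cF}^M(f))$.
\item If $(w,f)$ is achievable in $M$ and $f\notin F'$, then $f\succ_w\mu_{\cW}^{M'}(w)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma \ref{two} and extremality, $\mu_{\cF}^{M'}\wedge\mu_{\cF}^M=\mu_{\cF}^{M'}$ and $\mu_{\cW}^{M'}\vee\mu_{\cW}^M=\mu_{\cW}^M$. This gives part 1 and, with Lemma \ref{rej}, part 2. For part 3, take $\mu'\in S(M')$ with $\mu'(w)=f$. The retired worker $w$ belongs to $(\mu'\wedge\mu_{\cF}^M)(f)=Ch_f(\mu'(f)\cup\mu_{\cF}^M(f))$, and substitutability gives the claim. For part 4, take $\mu\in S(M)$ with $\mu(w)=f$ and note that $\mu_{\cW}^{M'}\wedge\mu$ does not assign $w$ to $f$.
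\end{proof}

We call $\mu'\vee\mu_{\cF}^M$ the \textit{restabilization} of $\mu'$ in $M$. By Lemma \ref{two}, it is the least stable matching of $M$ that every remaining worker likes at least as much as $\mu'$. For substitutable and $q$-separable preferences it is the output of the Set Offering Algorithm (Mill\'an, 2022).

\medskip

We can now describe the process. Fix the preferences, an entry schedule $F_0\subseteq F_1\subseteq\dots\subseteq F_m\subseteq\cF$, and a stable matching $\mu_0$ of $(F_0,\cW)$. Then draw a uniformly random order of the workers. Let $W_k$ be the set left after the first $k$ of them retire, let $M_k=(F_k,W_k)$, and let $\mu_k$ be the restabilization of $\mu_{k-1}$ in $M_k$. By part 1 of Corollary \ref{compare},
\begin{equation}\label{formula}
\mu_k=\mu_0\vee\mu_{\cF}^{M_k}.
\end{equation}

\begin{definition}
The numbers of firms achievable for $w$ in $M_k$ that she ranks strictly \textbf{above} and strictly \textbf{below} $\mu_k(w)$ are denoted by $\alpha_k(w)$ and $\beta_k(w)$. The number of workers achievable for $f$ in $M_k$ who are not in $\mu_k(f)$ is denoted by $N_k(f)$. These numbers are zero for agents absent from $M_k$. Their totals are $\alpha_k$, $\beta_k$ and $N_k$.
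\end{definition}

Counting the achievable pairs outside $\mu_k$ from either side gives $N_k=\alpha_k+\beta_k$. The number $N_k(f)$ depends only on $M_k$, because $|\mu_k(f)|$ does.

\section{The achievable firms below the restabilized matching}

The next lemma shows that a worker can stay $j$ steps above her worst achievable firm only while $j$ particular workers remain in the market.

\begin{lemma}\label{support}
Let $f_1\succ_w\dots\succ_wf_t$ be the firms achievable for $w$ in $M_0$ that she ranks below $\mu_0(w)$. There are distinct workers $r_1,\dots,r_t$, different from $w$, with the following property. If $M_0$ leads to $M$, the pair $(w,f)$ is achievable in $M$, and $\mu_0(w)\succ_wf$, then $f=f_i$ for some $i$, and $r_1,\dots,r_i$ all belong to $M$.
\end{lemma}

\begin{proof}
Let $\lambda_j$ be the join of all $\lambda\in S(M_0)$ with $\mu_0\succeq_{\cW}\lambda$ and $f_j\succeq_w\lambda(w)$. One such $\lambda$ is the meet of $\mu_0$ with a stable matching that assigns $w$ to $f_j$. Hence $\lambda_j(w)=f_j$. The sets $\lambda_j(f_j)$ and $\mu_0(f_j)$ have the same size, and only the first contains $w$. We may therefore choose $r_j\in\mu_0(f_j)\setminus\lambda_j(f_j)$. This worker strictly prefers $\mu_0$ to $\lambda_j$. The workers $w,r_1,\dots,r_t$ have different employers under $\mu_0$, so they are distinct.

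Now let $\mu\in S(M)$ have $\mu(w)=f$. By Lemma \ref{two}, $\nu'=\mu_0\wedge\mu$ is stable in $M_0$. Since $\nu'(w)=f$, we have $f=f_i$ for some $i$. For $j\le i$, the definition of $\lambda_j$ gives $\lambda_j\succeq_{\cW}\nu'$, so $\nu'(r_j)\ne\mu_0(r_j)$. But $\nu'$ and $\mu_0$ agree on retired workers. Hence $r_j$ has not retired.
\end{proof}

\begin{theorem}\label{below}
For every worker $w$, every date $0\le k\le m$ and every $j\ge1$,
\[
\Pr\big(\beta_k(w)\ge j\big)\le\Big(1-\frac km\Big)^{j+1}
\qquad\text{and}\qquad
\E\,\beta_k(w)\le\frac{m-k}{k+1}.
\]
\end{theorem}

\begin{proof}
No firm achievable for $w$ in $M_k$ is worse than $\mu_{\cF}^{M_k}(w)$. By (\ref{formula}), the firms counted by $\beta_k(w)$ are therefore worse than $\mu_0(w)$. If there are at least $j$ of them, one is $f_i$ with $i\ge j$, and Lemma \ref{support} gives $w,r_1,\dots,r_j\in W_k$. These $j+1$ workers do not depend on the order of retirement, so they all remain with probability
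\[
\binom{m-j-1}{k}\Big/\binom mk\le\Big(1-\frac km\Big)^{j+1}.
\]
Summing the left side over $1\le j\le m-1$ gives $\binom{m-1}{k+1}/\binom mk\le(m-k)/(k+1)$.
\end{proof}

Substitutability alone is not enough. Take $n$ firms and $n$ large classes of workers of equal size, all indexed modulo $n$. Class $i$ ranks the firms in the order $i,i+1,\dots,i-1$. Firm $j$ ranks the classes in the order $j+1,j+2,\dots,j$, and hires all available members of the best available class. While no class is extinct, each of the $n$ assignments $i\mapsto i+a$ is stable. Starting from $a=0$, every remaining worker keeps her job and has $n-1$ achievable firms below it. For fixed $n$, this is still so at date $\lfloor m/2\rfloor$ with probability tending to one as the classes grow.

\section{The achievable firms above the restabilized matching}

Achievable firms above $\mu_k(w)$ can be created by retirements as well as destroyed, so no list of supporting workers can be fixed at date $0$. We bound the larger quantity $N_k$, one firm at a time.

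The starting point is Corollary \ref{compare}. Let $w$ be achievable for $f$ but outside its firm-optimal set. Then $f$ turns $w$ down at the firm-optimal matching, and would accept her at the firm-optimal matching of the market without her. We first study this property in the abstract.

\medskip

Let $U$ be a finite set and let $D\subseteq U$ have $d\ge1$ elements. Let $\Gamma:2^U\to2^D$ be \textit{monotone}, that is, $X\subseteq X'$ implies $\Gamma(X)\subseteq\Gamma(X')$. Put
\[
Z(X)=\big|\{u\in X:\ u\in\Gamma(X),\ u\notin\Gamma(X\setminus\{u\})\}\big| .
\]
Under $\E_p$, the set $X$ is obtained by deleting each element of $U$ independently with probability $p$. Let $\xi_u=\mathbf 1_{u\in X}-(1-p)$ and $\xi(A)=\sum_{u\in A}\xi_u$.

Given $T\subseteq D$, divide the values of $\Gamma$ into \textit{classes}, two values being in the same class when they have the same intersection with $T$. Define
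\[
\sigma_T(p)=\max_{\text{classes }\mathcal C}\ \E_p\max_{A\in\mathcal C}\xi(A).
\]
The following inequality is the main step. Its first term pays for the moves of $\Gamma$ between classes, and its second for the fluctuations inside one fixed class. No union bound over the classes is needed.\footnote{The covariance bound in the proof is of the kind used by Newman (1980) for associated random variables. The expression for $\phi'$ is the Margulis--Russo formula; see Russo (1981).}

\begin{lemma}\label{key}
For every $T\subseteq D$ and $0<\delta\le1$,
\[
\int_0^\delta\E_pZ\,dp\ \le\ |T|+\int_0^\delta\min\Big\{d,\frac{\sigma_T(p)}p\Big\}\,dp .
\]
\end{lemma}

\begin{proof}
Fix $0<p<1$. For a function $h$ of $X$, let $\Delta_uh=h(X\cup\{u\})-h(X\setminus\{u\})$. This is independent of $\xi_u$, and $\E_p[\xi_uh]=p(1-p)\E_p\Delta_uh$. Let $h_u$ be the indicator of $u\in\Gamma(X)$. By monotonicity $Z=\sum_u\mathbf 1_{u\in X}\Delta_uh_u$, so
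\begin{equation}\label{identity}
p\,\E_pZ=p(1-p)\sum_u\E_p\Delta_uh_u=\sum_u\E_p[\xi_uh_u]=\E_p\,\xi(\Gamma(X)).
\end{equation}

Next, reveal the variables $\xi_u$ in a fixed order, and let $\mathcal H_u$ be the information available just before $\xi_u$ is revealed. The martingale increment of a function $h$ at step $u$ is $\xi_u\E_p[\Delta_uh\mid\mathcal H_u]$. Hence, if $0\le\Delta_ug\le1$ for all $u$, then for every $h$,
\begin{align}
\mathrm{Cov}_p(g,h)&=p(1-p)\sum_u\E_p\big[\E_p[\Delta_ug\mid\mathcal H_u]\,\E_p[\Delta_uh\mid\mathcal H_u]\big]\notag\\
&\le p(1-p)\sum_u\E_p(\Delta_uh)^+.\label{cov}
\end{align}

For a class $\mathcal C$, let $g_{\mathcal C}=\max_{A\in\mathcal C}\xi(A)$ and let $h_{\mathcal C}$ be the indicator of $\Gamma(X)\in\mathcal C$. Then $0\le\Delta_ug_{\mathcal C}\le1$ and $\xi(\Gamma(X))\le\sum_{\mathcal C}g_{\mathcal C}h_{\mathcal C}$. The sum $\sum_{\mathcal C}(\Delta_uh_{\mathcal C})^+$ equals $1$ if $\Gamma(X\cup\{u\})$ and $\Gamma(X\setminus\{u\})$ lie in different classes, and equals $0$ otherwise. These two sets are nested, so the sum is at most $\Delta_u|\Gamma(X)\cap T|$.

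Put $\phi(p)=\E_p|\Gamma(X)\cap T|$. Then $-\phi'(p)=\sum_u\E_p\Delta_u|\Gamma(X)\cap T|\ge0$. By (\ref{identity}) and (\ref{cov}),
\[
p\,\E_pZ\le\sum_{\mathcal C}\E_pg_{\mathcal C}\,\E_ph_{\mathcal C}+\sum_{\mathcal C}\mathrm{Cov}_p(g_{\mathcal C},h_{\mathcal C})\le\sigma_T(p)-p(1-p)\phi'(p).
\]
Since also $Z\le d$, we obtain $\E_pZ\le\min\{d,\sigma_T(p)/p\}-\phi'(p)$. Now integrate and use $0\le\phi\le|T|$.
\end{proof}

The cube root appears when $T$ is chosen to balance the two terms.

\begin{lemma}\label{balance}
Let $0<\delta\le1$.
\begin{enumerate}
\item If all values of $\Gamma$ are initial segments of one linear order on $D$, then $\int_0^\delta\E_pZ\,dp\le5(d\delta)^{1/3}$.
\item If $\Gamma$ takes at most $e^\Lambda$ values, where $\Lambda\ge1$, then $\int_0^\delta\E_pZ\,dp\le13(d\delta)^{1/3}\Lambda^{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, let $L=\lceil(d^2/\delta)^{1/3}\rceil$ and let $T$ consist of the elements in places $L,2L,\dots$ of the order. The members of a class extend a fixed initial segment $A_0$ by at most $L-1$ elements. Since $\E_p\xi(A_0)=0$, Doob's $L^2$ inequality gives $\sigma_T(p)\le2\sqrt{(L-1)p}$. Lemma \ref{key} bounds the integral by
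\[
d/L+4\sqrt{(L-1)\delta}\le5(d\delta)^{1/3}.
\]

For part 2, put $x=d\delta/\Lambda$, so that the desired bound is $13\Lambda x^{1/3}$. If $x\le1$, it follows from $Z\le d$. Otherwise let $r=dx^{-1/3}$, and draw $\lceil2\Lambda x^{1/3}\rceil$ independent uniform elements of $D$. They all miss a given set of size at least $r$ with probability at most $e^{-2\Lambda}$. There are fewer than $e^{2\Lambda}$ pairs of distinct values of $\Gamma$. So for some $T$ with $|T|\le3\Lambda x^{1/3}$, any two members of a class differ in fewer than $r$ elements.

Fix a class $\mathcal C$ and $A_0\in\mathcal C$. For $A\in\mathcal C$, the variable $Y_A=\xi(A)-\xi(A_0)$ is a sum of fewer than $r$ independent centered terms, each of absolute value at most $1$ and variance at most $p$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E_pe^{\theta Y_A}\le e^{\theta^2rp}$ for $0<\theta\le1$. By Jensen's inequality,
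\[
\E_p\max_{A\in\mathcal C}\xi(A)=\E_p\max_{A\in\mathcal C}Y_A\le\frac1\theta\ln\sum_{A\in\mathcal C}\E_pe^{\theta Y_A}\le\frac\Lambda\theta+\theta rp .
\]
The choice $\theta=\min\{1,\sqrt{\Lambda/(rp)}\}$ gives $\sigma_T(p)\le2\sqrt{\Lambda rp}+2\Lambda$. Hence
\begin{align*}
\int_0^\delta\min\Big\{d,\frac{\sigma_T(p)}p\Big\}dp&\le4\sqrt{\Lambda r\delta}+2\int_0^\delta\min\Big\{d,\frac\Lambda p\Big\}dp\\
&=4\Lambda x^{1/3}+2\Lambda(1+\ln x)\ \le\ 10\Lambda x^{1/3},
\end{align*}
and Lemma \ref{key} completes the proof.
\end{proof}

We now return to the market. In the second bound of the next theorem, only the firm $f$ has to be responsive.

\begin{theorem}\label{cube}
For every firm $f$ and every $1\le K\le m$,
\[
\sum_{k=0}^{K-1}\E\,N_k(f)\le52\,(m^2d_fK)^{1/3}\big(q_f\ln(d_f+2)\big)^{2/3}.
\]
If $f$ is responsive, then
\[
\sum_{k=0}^{K-1}\E\,N_k(f)\le20\,(m^2d_fK)^{1/3}.
\]
\end{theorem}

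\begin{proof}
Every worker achievable for $f$ lies in $D_f$, so we may assume $d_f\ge1$. For $X\subseteq\cW$, define
\[
M(X)=(F_{m-|X|}\cup\{f\},X),\qquad\Gamma(X)=D_f\cap\Rej_f\big(\mu_{\cF}^{M(X)}(f)\big).
\]
If $X\subseteq X'$, then $M(X')$ leads to $M(X)$. So $\Gamma$ is monotone, by part 2 of Corollary \ref{compare}.

We claim that $N_k(f)\le Z(W_k)$. This is clear if $f\notin F_k$. Otherwise $M_k=M(W_k)$, and $N_k(f)$ is also the number of achievable workers outside $\mu_{\cF}^{M_k}(f)$. Such a worker $w$ prefers $f$ to $\mu_{\cF}^{M_k}(w)$, so $w\in\Gamma(W_k)$ by stability. Part 3 of Corollary \ref{compare} gives $w\notin\Gamma(W_k\setminus\{w\})$. This proves the claim.

The value $\Gamma(X)$ is determined by a subset of $D_f$ with at most $q_f$ elements, so there are at most $(d_f+1)^{q_f}$ values. Thus part 2 of Lemma \ref{balance} applies with $\Lambda=q_f\ln(d_f+2)$. If $f$ is responsive, $\Gamma(X)$ is empty when $f$ has a vacancy, and otherwise consists of the members of $D_f$ ranked below its worst employee. Then part 1 applies.

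It remains to pass from probabilities to dates. For any function $h$ of $X$,
\begin{equation}\label{beta}
(m+1)\,\E_ph=\sum_{k=0}^m\pi_k(p)\,\E\,h(W_k),\qquad\pi_k(p)=(m+1)\binom mkp^k(1-p)^{m-k}.
\end{equation}
Each $\pi_k$ is a probability density on $[0,1]$ with mean $(k+1)/(m+2)$. Let $\delta=\min\{1,2K/(m+1)\}$. For $k<K$, Markov's inequality gives $\int_0^\delta\pi_k\ge1/2$. Therefore
\[
\sum_{k=0}^{K-1}\E\,Z(W_k)\le2(m+1)\int_0^\delta\E_pZ\,dp .
\]
Since $2(m+1)\delta^{1/3}\le4(m^2K)^{1/3}$, both bounds follow from Lemma \ref{balance}.
\end{proof}

Adding over the firms bounds $\sum_{k<K}\E\,\alpha_k$. It also shows that, with responsive firms and lists of length $\ell$, few workers have several achievable firms at a typical date, once the number of retirements per firm is large compared with $\sqrt\ell$.

\begin{corollary}
Let all $n$ firms be responsive, and let each worker find at most $\ell$ firms acceptable. Let $1\le K\le m$. At a date drawn uniformly from $\{0,\dots,K-1\}$, independently of the order of retirement, the expected number of workers with more than one achievable firm is at most $20\,m\,(\ell n^2/K^2)^{1/3}$.
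\end{corollary}

\begin{proof}
At date $k$ there are at most $N_k$ such workers. Since $\sum_fd_f\le m\ell$, concavity gives $\sum_fd_f^{1/3}\le n^{2/3}(m\ell)^{1/3}$. Apply Theorem \ref{cube} and divide by $K$.
\end{proof}

When the randomness is in the entry of firms, the cube-root bound holds for each worker, and needs neither responsiveness nor an extra factor.

\begin{theorem}\label{entry}
Suppose that nobody retires and that the $n$ firms enter one at a time in uniformly random order, starting with none. Let $w$ find $\ell$ firms acceptable. The expected number of firms achievable for $w$, averaged over the $n+1$ resulting markets, is at most $1+5\ell^{1/3}$.
\end{theorem}

\begin{proof}
We may assume $\ell\ge1$. Let $U=\cF$, let $D$ be the set of firms acceptable to $w$, and let $\Gamma(X)$ be the set of members of $D$ that she ranks below $\mu_{\cW}^{(X,\cW)}(w)$. By part 1 of Corollary \ref{compare}, $\Gamma$ is monotone. By part 4, $Z(X)$ counts every firm achievable for $w$ in $(X,\cW)$ other than her best one. By (\ref{beta}), with $n$ in place of $m$, the expected average of $Z$ is $\int_0^1\E_pZ\,dp$. This is at most $5\ell^{1/3}$ by Lemma \ref{balance}.
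\end{proof}

\section{Markets that attain the bounds}

To attain the cube-root bound, a constant share of the firms must acquire many achievable workers again and again. We arrange the workers in groups around a cycle. Retirements push pairs of firms from one group to the next, and a pair has many stable assignments when its current group is exactly balanced.

\medskip

Fix an integer $B\ge2$ and positive even integers $s$ and $L$ with $L\ge4sB$. Put $q=(L-sB)/2$. There are $B$ groups of workers $V_j$, indexed modulo $B$. Each group has $L/2$ workers of type I and $L/2$ of type II. The firms are responsive, and each has a \textit{level} at every group that it finds acceptable.

\begin{itemize}
\item Each group has $B$ \textit{local} firms of quota $s$, with levels $\frac12,\frac32,\dots,B-\frac12$. They accept only the workers of that group, ranked arbitrarily.

\item For each $a$ modulo $B$ there are two \textit{mobile} firms $f_a$ and $g_a$ of quota $q$. They accept all groups, and have level $t$ at $V_{a+t}$ for $0\le t\le B-1$. A mobile firm prefers the groups at which its level is lower. Within a group, $f_a$ ranks type II first and $g_a$ ranks type I first. Within a type, both use the same fixed ranking.

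\item A worker accepts all firms that have a level at her group, and prefers higher levels. Between $f_a$ and $g_a$, type I prefers $f_a$ and type II prefers $g_a$.
\end{itemize}

To get a one-to-one market, split each firm into positions that share its ranking and that all workers rank consecutively in a fixed order. There are $LB$ workers and $LB$ positions. Giving the $i$-th position of each firm its $i$-th best employee turns a stable matching into a stable matching of the one-to-one market (Roth and Sotomayor, 1990, Lemma 5.6). This holds for any set of remaining workers.

\begin{lemma}\label{conveyor}
Let $1\le b\le B-1$, and suppose that $\rho_j$ workers of $V_j$ have retired, for each $j$. Let $c$ satisfy
\begin{equation}\label{event}
\rho_c=bs,\qquad(b-1)s\le\frac{\rho_{c-1}+\dots+\rho_{c-t}}t\le bs\quad\text{for }1\le t\le B-1 .
\end{equation}
Then each of the $2q$ positions of the two mobile firms with level $b$ at $V_c$ has at least $L/4+1$ achievable workers.
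\end{lemma}

\begin{proof}
By symmetry, index the groups by $1,\dots,B$ with $c=B$. In this proof a group consists of its remaining workers. From (\ref{event}),
\[
\rho_{B-t}\le tbs-(t-1)(b-1)s<2sB,
\]
so each of $V_1,\dots,V_{B-1}$ has more than $sB$ workers. Let $G_i$ be the pair of mobile firms with level $b$ at $V_i$. Its level at $V_j$ is $b+j-i$ reduced modulo $B$. Call $V_j$ \textit{regular} for $G_i$ if $0\le b+j-i\le B-1$.

Consider the auxiliary market formed by $V_1,\dots,V_{B-1}$, their local firms, and $G_1,\dots,G_{B-1}$, in which mobile firms accept only their regular groups. Let $\lambda$ be a stable matching of it. The \textit{level of a worker} is the level of her employer at her group, or $-\infty$ if she is unemployed. A firm \textit{stops by} $j$ if it is full and all its workers lie in $V_1\cup\dots\cup V_j$. The stability of $\lambda$ implies:

\begin{quote}
$(*)$ If a firm accepts $V_j$ in the auxiliary market, and its level there exceeds the level of some worker of $V_j$, then it stops by $j$.
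\end{quote}

\noindent\textit{Step 1: the firms of $G_i$ are full for $b<i\le B-1$.}

Call $j$ \textit{crowded} if, for some $i\le j$ with $V_j$ regular for $G_i$, a firm of $G_i$ does not stop by $j$. By $(*)$, all workers of $V_j$ then have level at least $b$. Since $V_{B-1}$ is regular for $G_i$ when $b<i\le B-1$, it suffices to show that $B-1$ is not crowded.

Suppose it is, and let $J=\{B-t,\dots,B-1\}$ be the longest final interval of crowded indices. A mobile firm that employs a worker from the groups in $J$ belongs to some $G_i$ with $i\in J$, for otherwise it would make $B-t-1$ crowded. For the same reason, so does the firm that makes $B-1$ crowded, and that firm has a vacancy. Hence all workers of these groups are employed by their local firms of level above $b$ and by the pairs $G_i$ with $i\in J$, and some position of these firms is vacant. These firms have $t(2q+(B-b)s)=t(L-bs)$ positions. So $\sum_{j\in J}\rho_j>tbs$, contrary to (\ref{event}).

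\medskip

\noindent\textit{Step 2: for $B-b\le j\le B-1$, all workers of $V_j$ have level above $b+j-B$.}

Call $j$ \textit{slack} if some worker of $V_j$ has level at most $b-1$. We first prove:

\begin{quote}
$(**)$ If $j'$ is not slack, $j\le j'$ and $b+j-j'\ge1$, then all workers of $V_j$ have level above $b+j-j'-1$.
\end{quote}

For $j=j'$ this is the definition. Let $j<j'$. The group $V_{j'}$ has more than $sB$ workers, all employed, so one of them works for a mobile firm. The level of this firm at $V_{j'}$ is at least $b$, so it belongs to some $G_i$ with $i\le j'$. The group $V_j$ is regular for it, and it does not stop by $j$. By $(*)$, all workers of $V_j$ have level at least $b+j-i\ge b+j-j'$. This proves $(**)$. In particular, if $j'$ is not slack, no firm of a pair $G_i$ with $i>j'$ employs a worker of $V_1\cup\dots\cup V_{j'}$.

By $(**)$, it suffices to show that $B-1$ is not slack. Suppose it is, and let $J=\{B-t,\dots,B-1\}$ be the longest final interval of slack indices. For $j\in J$, $(*)$ shows that the local firms of $V_j$ with level above $b-1$ are full, and so are the firms of $G_j$. They employ only workers from the groups in $J$: this is trivial if $t=B-1$, and otherwise follows from the last paragraph with $j'=B-t-1$. Together they employ $t(L-(b-1)s)$ workers. The worker who makes $B-1$ slack is not among them. So $\sum_{j\in J}\rho_j<t(b-1)s$, contrary to (\ref{event}).

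\medskip

\noindent\textit{Step 3: extending $\lambda$ to the whole market.}

The group $V_B$ has $L-bs=2q+(B-b)s$ workers. Let its local firms of level above $b$ each take their $s$ favorite workers among those not yet taken, in decreasing order of level. Leave its other local firms empty. There remain $2q$ workers, of whom at least $L/2-sB\ge L/4$ are of each type.

Write $G_B=\{f,g\}$, where $f$ ranks type II first. List the $2q$ workers as $z_1,\dots,z_{2q}$ in the order of $f$, and let $y$ be the number of type II among them. For each integer $u$ with $\max\{0,y-q\}\le u\le\min\{y,q\}$, give $z_{u+1},\dots,z_{u+q}$ to $f$ and the rest to $g$. Call the resulting matching $\lambda^u$. There are $\min\{y,2q-y\}+1\ge L/4+1$ values of $u$.

We check that no pair blocks $\lambda^u$. Pairs that are acceptable in the auxiliary market do not, by the stability of $\lambda$. The remaining cases are these.

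\begin{itemize}
\item \textit{A local firm of $V_B$.} If its level is below $b$, no worker wants it. If its level is above $b$, it is full and passed over every worker who wants it.

\item \textit{$G_B$ and $V_B$.} Workers at local firms want neither $f$ nor $g$. A worker of $g$ who prefers $f$ has type I, hence index above $u+q$, and $f$ ranks her below all its workers. A worker of $f$ who prefers $g$ has type II and index above $u$, and $g$ ranks her below all its workers.

\item \textit{$G_B$ and $V_j$, with $j<B$.} If $j\ge B-b$, the level is $b+j-B$, and by Step 2 no worker wants these firms. If $j<B-b$, the level is $b+j>b$, and the firms prefer their own workers.

\item \textit{$G_i$ and $V_B$, with $i<B$.} If $i\le b$, the level is $b-i<b$, and no worker wants these firms. If $i>b$, the level is $b+B-i$, which exceeds their levels in the auxiliary market. By Step 1 they are full, and they prefer their own workers.

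\item \textit{$G_i$ and an irregular $V_j$, with $i,j<B$.} If $b+j-i<0$, then $i>b$ and the level is $b+j-i+B>b+B-i$, so Step 1 applies as in the previous case. If $b+j-i\ge B$, then $j>B-b$ and the level is $b+j-i-B<b+j-B$, so by Step 2 no worker wants these firms.
\end{itemize}

Thus each $\lambda^u$ is stable. The ranking of $g$ is $z_{y+1},\dots,z_{2q},z_1,\dots,z_y$. So each of $f$ and $g$ holds $q$ consecutive workers in its own ranking of the $z_i$, and this window moves by one place when $u$ increases by one. Every position of $f$ and $g$ therefore has a different occupant for each $u$.
\end{proof}

We conclude by determining the worst case on both sides of the restabilized matching, for every horizon. Let $H_K=1+\frac12+\dots+\frac1K$.

\begin{theorem}\label{tight}
There is an absolute constant $\gamma>0$ such that, for all $n\ge2$ and $1\le K\le n$,
\begin{align*}
\gamma\,n^2H_K&\le\max\ \sum_{k=0}^{K-1}\E\,\beta_k\le n^2H_K,\\
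\gamma\,n^2K^{1/3}&\le\max\ \sum_{k=0}^{K-1}\E\,\alpha_k\le20\,n^2K^{1/3}.
\end{align*}
The maxima are over one-to-one markets with $n$ workers, $n$ firms and no entry, in which lists may be incomplete, and over their initial stable matchings. The second line also holds with $N_k$ in place of $\alpha_k$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems \ref{below} and \ref{cube}. In the constructions below, each side is completed to $n$ agents by adding agents who find nobody acceptable.

\medskip

\noindent\textit{The bound for $\beta_k$.} We use the market of Irving and Leather (1986). Let $n'$ be the largest power of two not exceeding $n$, and label workers and firms by $0,\dots,n'-1$. Let $\oplus$ be bitwise addition modulo two. Workers prefer small values of $w\oplus f$, and firms prefer large ones. Start from $\mu_0(w)=w$. Each of these workers has her first choice, and keeps it until she retires.

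Let $h\le n'$ be a power of two, and suppose that nobody in a block $Q=\{ih,\dots,(i+1)h-1\}$ has retired. For $0\le a<h$, assign each $w\in Q$ to $w\oplus a$ and leave the other workers in place. This matching is stable. Indeed, a firm $f$ that $w\in Q$ prefers has $w\oplus f<a$, so it lies in $Q$ and prefers its own worker. Hence $\beta_k(w)\ge h-1$ for $w\in Q$.

For $k\le n/4$, take the largest power of two $h\le n'$ with $kh\le n/2$. Then $h\ge2$ and $h\ge n/(4(k+1))$, and each block is intact with probability at least $1-kh/n\ge1/2$. So
\[
\E\,\beta_k\ge\frac n2\cdot\frac12\cdot\frac h2\ge\frac{n^2}{32(k+1)} .
\]
Summing over $k<\lceil K/4\rceil$ gives at least $n^2H_K/128$.

\medskip

\noindent\textit{The bound for $\alpha_k$ and $N_k$.} In the same market, the initial matching $w\mapsto w\oplus(n'-1)$ has $\alpha_0=n'(n'-1)\ge n^2/8$. We may therefore assume that $K$ exceeds a sufficiently large absolute constant.

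Use the market of Lemma \ref{conveyor} with $B=\lfloor K^{1/3}/10\rfloor$ and $s=18B$, and let $L$ be the largest even integer with $LB\le n$. Then $L>1000B^2-2\ge4sB$, and fewer than $2B$ workers have to be added. Let each worker retire independently with probability $p$. For an integer $b$ with $B/2\le b\le B-1$, let
\[
I_b=\{p:\ (b-\tfrac23)s\le Lp\le(b-\tfrac13)s\}.
\]
These $\lfloor B/2\rfloor$ intervals are disjoint, lie in $[0,1/4]$, and have length $6B/L$.

Fix $p\in I_b$ and a group $V_c$. The $\rho_j$ are independent and identically distributed binomial variables, with variance between $B^2$ and $18B^2$ and mean within $12B$ of $bs$. By the local limit theorem for the binomial distribution, which is uniform as the variance tends to infinity, $\Pr(\rho_c=bs)\ge\gamma_1/B$ for an absolute $\gamma_1>0$. The averages in (\ref{event}) are independent of $\rho_c$ and form a reversed martingale in $t$. By Doob's maximal inequality, the probability that one of them differs from $Lp$ by more than $s/3$ is at most $18B^2/(s/3)^2=1/2$. So (\ref{event}) holds with probability at least $\gamma_1/(2B)$.

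When (\ref{event}) holds, at most $18B^3+2B<K$ workers have retired. Moreover, Lemma \ref{conveyor} yields at least $2q\cdot L/4\ge L^2/8$ achievable pairs outside any given stable matching. Different values of $c$ concern different firms. Let $\widetilde N(X)$ be the number of achievable pairs outside a stable matching when the set of remaining workers is $X$, provided $|X|>n-K$, and let it be zero otherwise. Summing over the $B$ groups gives $\E_p\widetilde N\ge\gamma_1L^2/16$ for $p\in I_b$. Integrating (\ref{beta}), we obtain
\[
\sum_{k=0}^{K-1}\E\,N_k=(n+1)\int_0^1\E_p\widetilde N\,dp\ \ge\ n\Big\lfloor\frac B2\Big\rfloor\frac{6B}L\cdot\frac{\gamma_1L^2}{16}\ \ge\ \gamma_2\,n^2K^{1/3}
\]
for an absolute $\gamma_2>0$, because $LB\ge n/2$. Finally, $\alpha_k=N_k-\beta_k$. For any initial stable matching, Theorem \ref{below} gives
\[
\sum_{k=0}^{K-1}\E\,\alpha_k\ge n^2(\gamma_2K^{1/3}-H_K)\ge\frac{\gamma_2}2\,n^2K^{1/3}
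\]
once $K$ is large enough.
\end{proof}

With $K=n$, the largest possible expected number of stable pairs, averaged over the whole process, is $\Theta(n^{4/3})$. Exchanging the two sides and reversing time shows that the exponent in Theorem \ref{entry} is also best possible.

Under substitutability and LAD, the power of $q_f$ in Theorem \ref{cube} cannot be lowered either. Take $q$ disjoint copies of a market that maximizes $\sum_{k<n}\E\,N_k$ in Theorem \ref{tight}. Merge the $q$ copies of each firm into one firm, which chooses its best acceptable worker from each copy. This choice satisfies both assumptions, and a matching is stable exactly when it is stable in every copy. The expected number of achievable pairs outside a stable matching, under $\E_p$, is thus multiplied by $q$. With $m=qn$, integrating (\ref{beta}) shows that some firm has
\[
\sum_{k=0}^{m-1}\E\,N_k(f)\ge\frac\gamma2\,q^2n^{4/3}=\frac\gamma2\,m^{4/3}q^{2/3},
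\]
while $d_f\le m$ and $q_f\le q$. We do not know whether the logarithm in the first bound of Theorem \ref{cube} is necessary.

\bigskip

\noindent{\Large\textbf{References}}

\bigskip

\noindent Alkan A. (2002). A class of multipartner matching markets with a strong lattice structure. Econ. Theory 19, 737--746.
\medskip

\noindent Arnosti N. (2022). A continuum model of stable matching with finite capacities. arXiv:2205.12881.
\medskip

\noindent Ashlagi I., Kanoria Y., Leshno J.D. (2017). Unbalanced random matching markets: The stark effect of competition. J. Polit. Econ. 125, 69--98.
\medskip

\noindent Azevedo E.M., Leshno J.D. (2016). A supply and demand framework for two-sided matching markets. J. Polit. Econ. 124, 1235--1268.
\medskip

\noindent Blum Y., Roth A.E., Rothblum U.G. (1997). Vacancy chains and equilibration in senior-level labor markets. J. Econ. Theory 76, 362--411.
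\medskip

\noindent Bonifacio A.G., Gui\~naz\'u N., Juarez N., Neme P., Oviedo J. (2022a). The lattice of worker-quasi-stable matchings. Games Econ. Behav. 135, 188--200.
\medskip

\noindent Bonifacio A.G., Gui\~naz\'u N., Juarez N., Neme P., Oviedo J. (2022b). The lattice of envy-free many-to-many matchings with contracts. arXiv:2206.10758.
\medskip

\noindent Cantala D. (2004). Restabilizing matching markets at senior level. Games Econ. Behav. 48, 1--17.
\medskip

\noindent Fleiner T. (2003). A fixed-point approach to stable matchings and some applications. Math. Oper. Res. 28, 103--126.
\medskip

\noindent Gimbert H., Mathieu C., Mauras S. (2019). Two-sided matching markets with correlated random preferences. arXiv:1904.03890.
\medskip

\noindent Immorlica N., Mahdian M. (2005). Marriage, honesty, and stability. Proc. 16th ACM--SIAM Symposium on Discrete Algorithms, 53--62.
\medskip

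\noindent Irving R.W., Leather P. (1986). The complexity of counting stable marriages. SIAM J. Comput. 15, 655--667.
\medskip

\noindent Kelso A.S., Crawford V.P. (1982). Job matching, coalition formation, and gross substitutes. Econometrica 50, 1483--1504.
\medskip

\noindent Knuth D.E., Motwani R., Pittel B. (1990). Stable husbands. Random Structures Algorithms 1, 1--14.
\medskip

\noindent Kojima F., Pathak P.A. (2009). Incentives and stability in large two-sided matching markets. Amer. Econ. Rev. 99, 608--627.
\medskip

\noindent Mill\'an B. (2022). The outcome of the restabilization process in matching markets. arXiv preprint, February 2022.
\medskip

\noindent Newman C.M. (1980). Normal fluctuations and the FKG inequalities. Comm. Math. Phys. 74, 119--128.
\medskip

\noindent Roth A.E. (1984). Stability and polarization of interests in job matching. Econometrica 52, 47--57.
\medskip

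\noindent Roth A.E., Sotomayor M. (1990). Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis. Cambridge University Press.
\medskip

\noindent Russo L. (1981). On the critical percolation probabilities. Z. Wahrsch. Verw. Gebiete 56, 229--237.
\medskip

\noindent Wu Q., Roth A.E. (2018). The lattice of envy-free matchings. Games Econ. Behav. 109, 201--211.

\end{document}
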